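# Lower Bounds for Approximating Resource Allocation and Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove limits on how far the guarantees of Bar-Noy, Bar-Yehuda, Freund, Naor and Schieber for resource allocation can be improved. Our main result is that bandwidth allocation with alternative time intervals, for which they obtain a factor of 1/5, is NP-hard to approximate within 4/5. The best bounds previously known to us were 10/11, and 129/145 under the Unique Games Conjecture. We also treat the special case of full-width single-slot requests competing with light requests that all fit together. There we determine the approximation threshold exactly: it is $0.826\ldots$, unless P = NP.

We then bound what the standard techniques can achieve. (i) The throughput linear program has integrality gap at least $3+1/(2e)$, and at least 3 even if its width constraints are replaced by their integer hull. (ii) In the local ratio scheme for loss minimization, no nonnegative decomposition of the penalties certifies a factor below 4, so the known factor is optimal for that scheme. (iii) The knapsack-cover relaxation of loss minimization has integrality gap at least 9/4, improving the known lower bound of 2.

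**Keywords:** resource allocation, bandwidth allocation, hardness of approximation, integrality gap, local ratio, knapsack-cover inequalities.

## 1 Introduction

We consider activities that share one resource over time. An activity lists several ways in which it can be carried out, each with a time interval, a resource requirement and a profit. A schedule picks at most one alternative per activity without ever overloading the resource. One may maximize the profit obtained or, when each activity has a single alternative, minimize the profit given up.

Bar-Noy *et al.* [2] treated both objectives with the local ratio technique. For maximization they obtained a factor of 1/2 when every activity needs the whole resource, and 1/5 in general. When the resource must be allocated contiguously they obtained a smaller constant. For minimization they obtained a factor of 4. We ask how much room these constants leave.

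Two features make the maximization problem hard: arbitrary resource requirements, and alternatives. With the first alone, the problem has a polynomial time approximation scheme [11]. With the second alone it is interval scheduling, which is APX-hard [17]. Our lower bounds for maximization come from the interaction of the two. An activity with a tiny requirement uses almost none of the resource, yet it excludes every concurrent activity that needs all of it. By placing such activities at many nested time scales, we make the exclusions accumulate.

### 1.1 Previous Work and Our Contribution

We group the results by the kind of limit they establish.

**Hardness of Bandwidth Allocation**

The generalized assignment problem is a special case of bandwidth allocation, with one time slot per bin. Chakrabarty and Goel [7] proved that it is NP-hard to approximate within any factor above $10/11\approx0.909$. Viswanathan [18] lowered this to $129/145\approx0.890$, assuming the Unique Games Conjecture. We know of no stronger bound for bandwidth allocation.

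We prove NP-hardness for every factor above $0.7982$ (Theorem 3.5). This holds with only two distinct resource requirements, and it carries over to contiguous allocation with alternatives. For a natural special case, the same construction gives the factor $0.826\ldots$, which we match with an algorithm (Theorem 3.6).

The construction uses two known gadgets, Feige's coverage gadget [10] and the gadget of [7]. We reprove both in the form we need. Recursive composition of hard instances was used earlier by Halperin and Krauthgamer [12] on trees and by Chuzhoy and Naor [9] on nested intervals. Our contribution is a composition in which the losses of different levels add up, together with a choice of profits that is optimal in the sense of Theorem 3.6.

**Linear Programs for Throughput**

The primal-dual form of the algorithm of [2] compares its solution with a natural linear program. For interval scheduling this program has integrality gap 2 [2, 17]. We show that for bandwidth allocation the gap is at least $3+1/(2e)\approx3.18$ (Theorem 5.3). The example adapts one of Jiang, Ma and Zhang [15], which gives $3+e^{-2}\approx3.14$ for an online stochastic knapsack problem.

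We also show that the gap stays at least 3 however the resource constraints are strengthened, as long as the strengthening ignores the grouping of alternatives into activities (Theorem 5.1). So no such relaxation can extend the factor 1/2 to bandwidth allocation.

**Loss Minimization**

This problem is also known as unsplittable flow cover. Cheung, Mestre, Shmoys and Verschae [8] showed that the factor 4 is tight for their primal-dual algorithm, which generalizes that of [2]. This leaves open whether a better decomposition of the penalties exists. We show that none does (Theorem 4.1). Earlier limits on local ratio algorithms, for other problems and in a different model, are due to Borodin, Cashman and Magen [4].

The relaxation behind the algorithm consists of the knapsack-cover inequalities of Carr *et al.* [6]. Its integrality gap was known to lie between 2 and 4 [6, 8]. We show that it is at least 9/4 (Theorem 5.4).

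Both results limit techniques rather than the problem, which has a quasi-polynomial approximation scheme when the input numbers are quasi-polynomially bounded [14]. We do not determine the approximation threshold of general bandwidth allocation, nor the exact integrality gaps on general inputs.

## 2 Preliminaries

We use the terminology of [2]. An *activity* is a finite, explicitly listed set of *instances*. An instance $I$ has a half-open time interval, a *width* $0<w(I)\le1$ and a *profit* $p(I)\ge0$. We write $\mathcal I(t)$ for the set of instances containing time $t$.

A set of instances satisfies the *width constraints* if its members in $\mathcal I(t)$ have total width at most 1 for every $t$. It is a *feasible schedule* if it also contains at most one instance of each activity. **Bandwidth allocation** asks for a feasible schedule of maximum profit. **Interval scheduling** is the case in which all widths equal 1.

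Approximation factors are at most 1 for maximization and at least 1 for minimization. Integrality gaps are always at least 1.

### 2.1 Two Hard Problems

We rely on the following theorems. In both, the output is computed in polynomial time from a Boolean formula $\varphi$.

**Theorem 2.1 (Håstad [13])** *For every $\delta>0$, one can compute a system of $M$ linear equations modulo 2, each in three distinct variables, with the following property. If $\varphi$ is satisfiable, some assignment violates at most $\delta M$ equations. Otherwise, every assignment violates at least $(1/2-\delta)M$ equations.*

A *label cover* instance consists of a biregular bipartite graph $(U,V,E)$ and a map $\pi_{vu}:[R]\to[R]$ for each edge. A labeling $\ell:U\cup V\to[R]$ satisfies the edge $(u,v)$ if $\pi_{vu}(\ell(v))=\ell(u)$.

**Theorem 2.2 (Arora *et al.* [1], Raz [16])** *For every $\eta>0$ there is a constant $R$ for which one can compute a label cover instance with the following property. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most an $\eta$ fraction of them.*

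By duplicating labels we may take $R$ as large as we wish.

## 3 Throughput Maximization

We first give a generic construction that amplifies any hardness result for interval scheduling into one for bandwidth allocation. We then apply it twice.

### 3.1 The Nested Construction

We need a form of Feige's theorem [10] in which the cover uses a *constant fraction* of the sets. This keeps the depth of our recursion constant.

**Lemma 3.1** *For every $\varepsilon>0$ there is a constant $0<\gamma\le\varepsilon$ for which the following holds. From $\varphi$ one can compute in polynomial time a set of elements, a probability distribution $\mu$ on it, and subsets $S_1,\dots,S_m$, with each element in a bounded number of subsets, such that:*

1. *If $\varphi$ is satisfiable, some $\gamma m$ subsets cover all elements.*
2. *Otherwise, for every $\lambda\ge0$, any $\lambda\gamma m$ subsets cover measure at most $1-e^{-\lambda}+\varepsilon$.*

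**Proof:** Choose an integer $q\ge2$, and then $\eta>0$, so that $1/(q-1)+e^{-q}+q^6\eta\le\varepsilon$. Apply Theorem 2.2 with $R\ge\max\{2,1/\varepsilon\}$, and put $\gamma=1/R$.

An element is a tuple $(u,v_1,\dots,v_q,z)$. Under $\mu$, the vertex $u\in U$ is uniform, the $v_i$ are independent uniform neighbors of $u$, and $z\in[q]^R$ is uniform. There is one subset for each pair $(v,a)\in V\times[R]$. It contains the element if, for some $i$, we have $v_i=v$ and $z_{\pi_{vu}(a)}=i$. Thus $\gamma m=|V|$, and each element lies in at most $qR$ subsets.

If $\ell$ satisfies all edges, take the subsets $(v,\ell(v))$. Every element is covered through the index $i=z_{\ell(u)}$.

Now let $\varphi$ be unsatisfiable, and choose $\lambda|V|$ subsets. Let $A_v$ be the set of labels chosen at $v$, and put $N=\sum_i|A_{v_i}|$. By regularity, $\mathbb E[N]=q\lambda$. Say that $i\ne j$ *collide* if $\pi_{v_iu}(A_{v_i})$ meets $\pi_{v_ju}(A_{v_j})$. If no two indices collide, a random $z$ leaves the element uncovered with probability at least $(1-1/q)^N$.

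To bound collisions, label each $v$ by a random member of $A_v$, or arbitrarily if $A_v$ is empty. Label each $u$ by the projected label of a random neighbor. The expected fraction of satisfied edges is at least
$$q^{-4}\Pr[\,1\text{ and }2\text{ collide and }N\le q^2\,],$$
and it is at most $\eta$. Hence the probability that $N\le q^2$ and some pair collides is at most $q^6\eta$.

When $N>q^2$ we have $(1-1/q)^N\le e^{-q}$. The uncovered measure is therefore at least $\mathbb E[(1-1/q)^N]-e^{-q}-q^6\eta$. By Jensen's inequality,
$$\mathbb E[(1-1/q)^N]\ge(1-1/q)^{q\lambda}\ge e^{-\lambda}e^{-\lambda/(q-1)}\ge e^{-\lambda}-\frac1{q-1}.\qquad\Box$$

Call $\beta\ge1$ a *base gap* if, for every $\varepsilon>0$, one can compute from $\varphi$ in polynomial time an interval scheduling input on $[0,1)$ whose optimum is at least $\beta-\varepsilon$ if $\varphi$ is satisfiable, and at most $1+\varepsilon$ otherwise. We call this the *base input*.

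Fix a base gap $\beta$, a number $\varepsilon>0$ and a constant depth $n$. Compute the base input and the set system of Lemma 3.1 from the same formula $\varphi$. For $0\le j\le n$ define
$$\sigma_j=(1-\gamma)^{-j},\qquad \Theta_j=e\Bigl(1-\frac1{\sigma_j}\Bigr),\qquad D_j=\frac{e^{1-\sigma_j}}{\sigma_j}.$$
Then $\Theta_0=0$ and $D_0=1$. For $j\ge1$ let
$$\theta_j=\Theta_j-\Theta_{j-1}=\frac{e\gamma}{\sigma_{j-1}}=\gamma D_{j-1}e^{\sigma_{j-1}}.\tag{1}$$

The interval $[0,1)$ is the *block* of height $n$. Each block of height $j\ge1$ is divided into $m$ equal blocks of height $j-1$, its *children*. We write $|B|$ for the length of block $B$. Activities are attached to blocks as follows.

1. To each block $B$ of height 0 we attach a copy of the base input, shrunk to fit $B$, with profits multiplied by $|B|$.
2. To each block $B$ of height $j\ge1$ we attach one *thin* activity for each element $a$. Its instances are the children of $B$ whose index $i$ satisfies $a\in S_i$. Each has profit $|B|\,\theta_j\,\mu(a)$.

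Every thin instance has width $1/K$, where $K$ is the number of thin activities. So thin activities never obstruct one another, but a thin instance excludes every base instance that it meets. The construction has polynomial size because $n$ is constant.

Given a feasible schedule, call a block *occupied* if it is contained in a scheduled thin instance, and *free* otherwise. The *yield* of $B$ is the profit obtained from activities attached to $B$ and its descendants, divided by $|B|$. An occupied block of height $j$ contains no scheduled base instance, so its yield is at most $\Theta_j$. The next lemma shows that $D_j$ bounds the additional value of a free block.

**Lemma 3.2** *If $\varphi$ is unsatisfiable, every free block of height $j$ has yield at most $(1+\varepsilon)\Theta_j+D_j+\varepsilon$.*

**Proof:** We use induction on $j$. For $j=0$ this is the property of the base input.

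Let $B$ be a free block of height $j\ge1$, and suppose that $\lambda\gamma m$ of its children are occupied. Every scheduled activity attached to $B$ uses one of these children. By Lemma 3.1, these activities contribute at most $\theta_j(1-e^{-\lambda}+\varepsilon)$ to the yield. Adding the average yield of the children, we find that the yield of $B$ is at most
$$(1+\varepsilon)\Theta_j+\varepsilon+\bigl[(1-\lambda\gamma)D_{j-1}-\theta_je^{-\lambda}\bigr].$$
By (1) and $e^x\ge1+x$, we have $\theta_je^{-\lambda}\ge\gamma D_{j-1}(1+\sigma_{j-1}-\lambda)$. The terms in $\lambda$ cancel, and the bracket is at most
$$D_{j-1}(1-\gamma-\gamma\sigma_{j-1})=D_{j-1}(1-\gamma)(1-\gamma\sigma_j)\le D_{j-1}(1-\gamma)e^{-\gamma\sigma_j}.$$
Since $\gamma\sigma_j=\sigma_j-\sigma_{j-1}$, the last expression equals $D_j$. $\Box$

**Proposition 3.3** *Let $\beta$ be a base gap and let $\sigma>1$. It is NP-hard to approximate bandwidth allocation within any constant factor greater than*
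$$\frac{e(\sigma-1)+e^{1-\sigma}}{e(\sigma-1)+\beta}.\tag{2}$$

**Proof:** Let $n$ be the least integer with $\sigma_n\ge\sigma$. It depends only on $\sigma$ and $\varepsilon$.

Suppose $\varphi$ is satisfiable. In every block of positive height, schedule all attached activities in the $\gamma m$ children that form a cover. The free blocks of height 0 have total length $(1-\gamma)^n=1/\sigma_n$. Solving the base input optimally in each of them gives total profit at least $\Theta_n+(\beta-\varepsilon)/\sigma_n$.

Suppose $\varphi$ is unsatisfiable. The block $[0,1)$ is always free, so by Lemma 3.2 the profit is at most $(1+\varepsilon)\Theta_n+D_n+\varepsilon$.

As $\varepsilon\to0$ we have $\gamma\to0$ and $\sigma_n\to\sigma$, so the ratio of the two bounds tends to (2). To make the profits rational, replace $e$ in $\theta_j=e\gamma/\sigma_{j-1}$ by a close rational number. This changes the profit of every schedule by a factor arbitrarily close to 1. $\Box$

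### 3.2 Applications

#### 3.2.1 Bandwidth allocation

Our base input is the gadget of Chakrabarty and Goel [7], written with intervals.

**Lemma 3.4** *The number $11/10$ is a base gap.*

**Proof:** Apply Theorem 2.1. Create disjoint time slots of equal length, one for each variable $x$ and value $b\in\{0,1\}$. There are two kinds of activities, all of width 1.

- Each variable $x$ has an activity whose instances are the entire slots $(x,0)$ and $(x,1)$. Its profit is the number of equations containing $x$.
- Each equation has four activities of profit 2, one for each assignment to its three variables that satisfies it. Such an activity has a short instance in each of the three slots named by its assignment. All short instances have equal length and are pairwise disjoint.

The total profit of all activities is $3M+8M=11M$.

Given an assignment, put the activity of each variable in the slot of the opposite value. An activity of an equation is then shut out exactly when its assignment is the complement of the given one on all three variables. Complementing three bits changes their parity. So a satisfied equation loses no activity, and a violated equation loses one. If $\varphi$ is satisfiable, we obtain profit at least $(11-2\delta)M$.

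Now let $\varphi$ be unsatisfiable and consider any feasible schedule. If the activity of $x$ is scheduled in slot $(x,b)$, give $x$ the value $1-b$. Give the remaining variables random values. Let $F$ be the number of equations containing a random variable, and let $G$ be the number of other equations that are violated.

The unscheduled variable activities have total profit at least $F$. Each of the $G$ equations loses an activity of profit 2. The expected number of violated equations is $F/2+G$, which is at least $(1/2-\delta)M$. Hence the profit is at most $11M-F-2G\le(10+2\delta)M$. Dividing all profits by $10M$ proves the lemma. $\Box$

**Theorem 3.5** *It is NP-hard to approximate bandwidth allocation within any factor greater than $0.7982$, and in particular within $4/5$. This holds even if only two widths occur, each activity has a bounded number of instances, and the instances of each activity have the same length, width and profit.*

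**Proof:** Take $\beta=11/10$ and $\sigma=8/5$. Expression (2) becomes
$$\frac{0.6e+e^{-0.6}}{0.6e+1.1}=0.79817\ldots$$
The restrictions hold by construction. $\Box$

#### 3.2.2 Reserved slots

Call an input a *reserved-slot input* if it has the following form.

- Time is divided into slots, and every instance is a union of consecutive slots.
- Each slot $t$ has a *reservation*: an activity with a single instance, equal to that slot, of width 1 and profit $p_t$.
- The remaining activities are *light*: their maximum widths sum to at most 1.

This models a link that can be leased whole in any slot, provided that no light session is using it. Let $L=1.750\ldots$ be the positive root of $e^L=1+eL$, and put
$$\alpha=1-e^{-L}=Le^{1-L}=\frac{eL}{1+eL}=0.826\ldots$$

**Theorem 3.6** *Reserved-slot inputs admit a polynomial time $\alpha$-approximation. It is NP-hard to approximate them within any constant factor greater than $\alpha$.*

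**Proof:** For hardness, let the base input be the single instance $[0,1)$ with profit 1, so that $\beta=1$. The construction then produces a reserved-slot input. At $\sigma=L$, the numerator of (2) is $e(L-\alpha)$. This equals $\alpha(eL-e+1)$, because $eL=\alpha(1+eL)$. So (2) equals $\alpha$.

For the algorithm, let $J$ range over runs of consecutive slots. For a light activity $\mathcal A$, let $p(\mathcal A,J)$ be the largest profit of an instance of $\mathcal A$ inside $J$, or 0 if there is none. Solve the following program in nonnegative variables:
$$\text{Maximize}\quad\sum_{\mathcal A,J}p(\mathcal A,J)\,y_{\mathcal A,J}+\sum_tp_t(1-h_t)$$
$$\text{subject to}\quad y_{\mathcal A,J}\le z_J,\qquad\sum_Jy_{\mathcal A,J}\le1,\qquad h_t=\sum_{J\ni t}z_J\le1.$$
This is a relaxation: given a schedule, set $z_J=1$ for the maximal runs of slots whose reservations are rejected.

*Open* each run $J$ independently with probability $1-e^{-Lz_J}$. Give each light activity its best instance that lies inside an open run, if there is one. Accept the reservations of the slots that lie in no open run. The resulting schedule is feasible.

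Since $e^x\ge ex$, reservation $t$ is accepted with probability
$$e^{-Lh_t}=e^{-L}e^{L(1-h_t)}\ge Le^{1-L}(1-h_t)=\alpha(1-h_t).$$

For a light activity $\mathcal A$ and $\tau>0$, let $Y_\tau\le1$ be the sum of $y_{\mathcal A,J}$ over the runs with $p(\mathcal A,J)\ge\tau$. The activity earns at least $\tau$ with probability at least $1-e^{-LY_\tau}$. By concavity this is at least $\alpha Y_\tau$. Integrating over $\tau$ shows that its expected profit is at least $\alpha\sum_Jp(\mathcal A,J)y_{\mathcal A,J}$.

The expected total profit is therefore at least $\alpha$ times the value of the program. All the probabilities involved are given by explicit products, so the method of conditional expectations makes the algorithm deterministic. $\Box$

## 4 Loss Minimization

Here each activity has one instance, and $p(I)$ is the *penalty* for leaving $I$ out. The amount of resource is a positive function $\mathit{Width}(t)$, and we no longer normalize widths. In our examples time is discrete. Define the *excess*
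$$d(t)=\sum_{I\in\mathcal I(t)}w(I)-\mathit{Width}(t).$$
A *cover* is a set of instances whose members in $\mathcal I(t)$ have total width at least $d(t)$, for every $t$. Covers are the complements of feasible schedules, and minimal covers are the complements of maximal ones. We seek a cover of minimum penalty.

The scheme of [2] selects a nonzero function $p_1\ge0$ and subtracts from $p$ the largest multiple of $p_1$ that keeps all penalties nonnegative. It sets aside the instances of zero penalty and recurses, stopping when the remaining instances are feasible. On returning, it extends the schedule to a maximal one.

The scheme certifies a factor $r$ if each selected $p_1$ is *$r$-effective* [3], meaning that every minimal cover is an $r$-approximation with respect to $p_1$. It is shown in [2] that a 4-effective function exists whenever some excess is positive. We show that this is best possible.

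**Theorem 4.1** *For every $r<4$ there is an input, with positive excess and a constant amount of resource, on which no nonzero function $p_1\ge0$ is $r$-effective.*

**Proof:** Let $k\ge2$ and $T=4k^2$. The times are $1,\dots,T-1$, and the excess is $d(t)=\min\{t,T-t\}$. There are three kinds of instances.

1. For each integer $c\in[k,T-k]$ there are two *medium* instances *centered* at $c$. Both have interval $[c-k+1,c+k-1]$ and width $d(c)-1$.
2. There are $k$ *long* instances of width $2k$, each containing all times.
3. Each time $t$ has at least $d(t)$ *point* instances of width 1, containing only $t$.

We choose the numbers of point instances so that the total width at $t$, minus $d(t)$, is the same large number for all $t$. This number is the amount of resource.

Fix a nonzero $p_1\ge0$. Let $P$ and $Q$ be the total $p_1$-penalties of the medium and long instances, respectively. Let $M$ be the largest $p_1$-penalty of a minimal cover.

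We first construct expensive minimal covers. Call a set of medium and long instances *irredundant* if each member contains a time $t$ at which the other members have total width less than $d(t)$. Such a set extends to a minimal cover: at each time, add exactly as many point instances as are needed to reach $d(t)$.

The long instances form an irredundant set, as witnessed by $t=T/2$. So do the medium instances whose centers lie in one residue class modulo $k$, since each center is contained only in its own two instances. Hence $M\ge Q$ and $M\ge P/k$. Every point instance belongs to a minimal cover made of point instances alone. Thus every instance belongs to some minimal cover, and $M>0$.

We next construct a cheap cover. Choose a random residue class modulo $2k-1$. For each center in this class, take one of its two instances at random. Add one random long instance.

To see that this is a cover, note that every time $t$ is within distance $k-1$ of an integer $c$ in the class. If $c\in[k,T-k]$, the chosen instance centered at $c$ has width at least $d(t)-k$, and the long instance supplies the rest. Otherwise $d(t)\le2k-2$, and the long instance suffices alone.

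The expected penalty of this cover is
$$\frac P{4k-2}+\frac Qk\le M\Bigl(\frac k{4k-2}+\frac1k\Bigr).$$
For large $k$ this is less than $M/r$. $\Box$

Suppose that $p_1$ is selected, up to scaling, without looking at the penalties, as it is in [2]. Then the theorem bounds the actual performance of the scheme as well as its analysis. Let $C$ be a minimal cover with $p_1(C)=M$. Set $p=p_1$ on $C$, and $p=p_1+\delta$ elsewhere. The first step sets aside exactly $C$, so the scheme pays $M$. For small $\delta>0$ the optimum is still less than $M/r$.

## 5 Limits of the Primal-Dual Interpretation

A primal-dual analysis cannot certify a factor better than the integrality gap of its linear program allows. We bound these gaps for both objectives.

### 5.1 Throughput Maximization

The program of [2], which we call LP, maximizes $\sum_Ip(I)x_I$ over $x\ge0$, subject to
$$\sum_{I\in\mathcal I(t)}w(I)x_I\le1\ \text{ for each time }t,\qquad\sum_{I\in\mathcal A}x_I\le1\ \text{ for each activity }\mathcal A.$$
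Let $\mathrm{LP}^*$ be the stronger program in which $x$ must also be a convex combination of incidence vectors of sets that satisfy the width constraints. For interval scheduling the two programs coincide.

In the next two examples, a unit interval is a block of *depth* 0, and each block of depth $j$ has $k$ equal children of depth $j+1$, where $k\ge2$. A *floating activity* of block $B$ has the $k$ children of $B$ as its instances.

**Theorem 5.1** *The integrality gap of $\mathrm{LP}^*$ is at least 3.*

**Proof:** Let $n=k^2$, and place the following activities on $[0,1)$.

1. One *long* activity has the single instance $[0,1)$, of width 1 and profit 1.
2. Each block $B$ of depth less than $n$ has a *thin* floating activity of width $1/n$ and profit $|B|/n$.
3. Each block $B$ of depth $n$ has a *short* floating activity of width 1 and profit $|B|$.

The activities of each kind have total profit 1, and the set of all instances of one kind satisfies the width constraints. Combine these three sets with coefficients $1-2/k$, $1/k$ and $1/k$. The result satisfies the activity constraints and has value $3-2/k$.

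A schedule containing the long instance contains nothing else. Consider any other feasible schedule, and let $X$ be the union of its thin instances. Its short activities earn at most $1-|X|$. Thin activities whose blocks lie inside $X$ earn at most $|X|/n$ per depth, and so at most $|X|$ in total.

The remaining scheduled thin activities use pairwise disjoint instances. Indeed, if two of these instances intersected, one would contain the block of the other's activity, and that block would lie inside $X$. Their blocks therefore have total length at most $k$, and they earn at most $k/n=1/k$.

The optimum is thus at most $1+1/k$. Let $k\to\infty$. $\Box$

The constant 3 is exact in the limit for inputs that, like this one, have no intermediate widths. The proof uses the rounding idea of [5].

**Proposition 5.2** *Let $0<\varepsilon<1$. If every width is greater than $1/2$ or at most $\delta=\varepsilon^3/4$, the integrality gap of $\mathrm{LP}^*$ is at most $2+(1-\varepsilon)^{-2}$.*

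**Proof:** Let $x$ be feasible for $\mathrm{LP}^*$. Its restriction to the wide instances is feasible for the interval scheduling program, whose gap is at most 2 [2]. So these instances contribute at most twice the optimum.

For the other instances, let each activity independently sample at most one, choosing $I$ with probability $(1-\varepsilon)x_I$. Keep a sampled instance if the total sampled width at its start-time is at most 1. The kept instances are feasible: at any time $t$, all kept instances containing $t$ also contain the latest of their start-times.

Given that $I$ is sampled, the width sampled by other activities at its start-time has mean at most $1-\varepsilon$ and variance at most $\delta$. By Chebyshev's inequality, $I$ is discarded with probability at most $\delta/(\varepsilon-\delta)^2\le\varepsilon$. So these instances contribute at most $(1-\varepsilon)^{-2}$ times the optimum. $\Box$

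**Theorem 5.3** *The integrality gap of LP is at least $3+1/(2e)$.*

**Proof:** Divide both $[0,1)$ and $[2,3)$ into blocks, and let $q=(1-1/k)^k$. Use the following activities.

1. Two activities have the single instances $[0,2)$ and $[1,3)$, each of width $1/2+1/k$ and profit 1.
2. Each block $B$ of depth less than $k$ has a floating activity of width $1/2+1/k$ and profit $|B|/k$.
3. Each block $B$ of depth $k$ has a floating activity of width 1 and profit $|B|$.
4. One activity has the single instance $[0,3)$, of width $1/k$ and profit $q$.

Give value $1/k$ to each floating instance and value 1 to the others. The load is at most $1+4/k$ at all times, and each of the first three kinds contributes profit 2. After scaling, we get an LP solution of value $(6+q)/(1+4/k)$.

In a feasible schedule, the instances of the first three kinds are pairwise disjoint. Charge their profit to the blocks of depth $k$ that they meet. Each such block is charged at most its length, so these instances earn at most 2.

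Suppose that the fourth kind is also scheduled. Then the third kind is absent. At least one of the two unit intervals meets no scheduled instance of the first kind. In that interval, each depth covers at most a $1/k$ fraction of the length left uncovered by smaller depths. So length at least $q$ remains uncovered, and the total profit is again at most 2. Let $k\to\infty$. $\Box$

### 5.2 Loss Minimization

The knapsack-cover relaxation [6] minimizes $\sum_Ip(I)x_I$ over $0\le x\le1$. For each time $t$ and each $F\subseteq\mathcal I(t)$ with $\Delta=d(t)-w(F)>0$, it has the constraint
$$\sum_{I\in\mathcal I(t)\setminus F}\min\{w(I),\Delta\}\,x_I\ge\Delta.\tag{3}$$
The functions $p_1$ used in [2] are, up to scaling, coefficient vectors of these constraints.

**Theorem 5.4** *The integrality gap of the knapsack-cover relaxation is at least $9/4$, even if all penalties equal 1.*

**Proof:** Let $k\ge2$. For $i=1,\dots,k$, put $w_i=k2^{i-1}$ and create three groups of identical instances.

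| Group | Number of instances | Width | Interval |
|---|---|---|---|
| $C_i$ | $2k+2$ | $w_i$ | $[4i-3,\,4i]$ |
| $L_i$ | $k+2$ | $2w_i$ | $[4i-2,\,4i-1]$ |
| $R_i$ | $k+2$ | $2w_i$ | $[4i-1,\,4i+1]$ |

Choose $\mathit{Width}(t)$ so that the excess is as in the next table, and is zero at all other times. Suppose a cover contains $c_i$, $l_i$ and $r_i$ instances of the three groups. The last column gives the condition that each time imposes on these numbers.

| Time | Groups present | Excess | Condition |
|---|---|---|---|
| $4i-3$, for $i\ge2$ | $R_{i-1},C_i$ | $w_i+1$ | $r_{i-1}+c_i\ge2$ |
| $4i-2$ | $C_i,L_i$ | $w_i+1$ | $c_i+2l_i\ge2$ |
| $4i-1$ | $C_i,L_i,R_i$ | $2w_i+1$ | $c_i+2l_i+2r_i\ge3$ |
| $4i$ | $C_i,R_i$ | $w_i+1$ | $c_i+2r_i\ge2$ |

Put $b_0=1$, and $b_i=\max\{r_i-1,0\}$ for $i\ge1$. We claim that
$$c_i+l_i+\min\{r_i,1\}+b_{i-1}\ge3.$$
This is clear if $c_i\ge3$. If $c_i=2$, the third condition gives $l_i+r_i\ge1$. If $c_i\le1$, the second and fourth give $l_i\ge1$ and $r_i\ge1$. If $c_i=0$, we also have $b_{i-1}\ge1$, by the first condition or because $i=1$.

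Since $\min\{r_i,1\}=r_i-b_i$, summing the claim over $i$ shows that every cover has at least $3k-1$ instances.

Now set $x_I=(k+1)/(3k^2)$ for all $I$. Consider constraint (3) at one of the listed times, and write $d=d(t)$. All widths present are at least $w_i$, and $w(F)\le2w_i$, so $|F|\le2$. Outside $F$ there remain at least $2k$ members of $C_i$ and at least $k$ members of each other group present. In each of the four cases this gives
$$\sum_{I\in\mathcal I(t)\setminus F}\min\{w(I),d\}\ge3k(d-1)\ge\frac{3k^2}{k+1}\,d,$$
where the second inequality uses $d\ge k+1$. Since $\min\{w(I),\Delta\}\ge(\Delta/d)\min\{w(I),d\}$, constraint (3) holds.

The value of $x$ is $(4k+6)(k+1)/(3k)=4k/3+O(1)$. The ratio of $3k-1$ to this value tends to $9/4$. $\Box$

## 6 Contiguous Allocation

In the throughput version of dynamic storage allocation [2], each scheduled instance must receive one contiguous range of addresses for its whole duration. The inputs of Section 3.1 meet this requirement at no cost. Assign each of the $K$ thin activities its own range of length $1/K$, and give each base instance the whole storage area. Every feasible schedule is then a contiguous allocation, so the two problems have the same optimum on these inputs.

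**Corollary 6.1** *It is NP-hard to approximate the throughput version of dynamic storage allocation with alternative time intervals within any factor greater than $0.7982$.*
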